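\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Polyak-{\L}ojasiewicz Games\\
for Randomized Methods of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth min-max games whose inner problem satisfies the
Polyak-{\L}ojasiewicz (PL) condition with condition number $\kappa$, and the task of
making both partial gradients at most $\varepsilon$. The known
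$\Omega(\kappa\varepsilon^{-2})$ lower bound for such games concerns deterministic
first order methods and a stronger notion of stationarity. We prove it for the weaker
notion, for all randomized methods, and with access to derivatives of every order.
More generally, we determine up to constant factors which numbers $N_\theta,N_\alpha$
of calls to the two players' oracles suffice: those with
$N_\theta\gtrsim\sqrt\kappa\,\varepsilon^{-2}$, $N_\alpha\gtrsim\kappa\varepsilon^{-2}$
and $N_\theta N_\alpha\gtrsim\kappa^2\varepsilon^{-4}$. A deterministic first order
method attains the whole region, with no logarithmic loss once $\varepsilon$ is small.
Thus neither randomness nor higher derivatives can improve either count.
\end{abstract}

\section{Problem Formulation}

The object of this note is the zero-sum game
\begin{equation}\label{eq:game}
\min_\theta\max_\alpha\; f(\theta,\alpha),\qquad g(\theta):=\max_\alpha f(\theta,\alpha),
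\end{equation}
on Euclidean spaces of arbitrary finite dimension. We work in the setting of Sanjabi,
Razaviyayn and Lee \cite{SRL} and use their notion of solution.

\begin{definition}[Approximate Stationarity]\label{def:stat}
A pair $(\theta,\alpha)$ is $\varepsilon$--stationary if
$\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$ and
$\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon$.
\end{definition}

\begin{assumption}[Smooth PL-Game]\label{as}
The function $f$ is twice continuously differentiable, and each of
$\nabla_\theta f,\nabla_\alpha f$ is $\ell$-Lipschitz in each argument. The maximum in
\eqref{eq:game} is attained, and for some $0<\mu\le\ell$,
\[
\tfrac12\|\nabla_\alpha f(\theta,\alpha)\|^2\ge\mu\,\big(g(\theta)-f(\theta,\alpha)\big)
\quad\text{for all }\theta,\alpha .
\]
At the origin, $g(0)-\inf g\le\Delta$ and $g(0)-f(0,0)\le\Delta$.
\end{assumption}

We write $\kappa=\ell/\mu$ and $S=\ell\Delta/\varepsilon^2$. Under
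Assumption~\ref{as}, the distance from $\alpha$ to the set of maximizers of
$f(\theta,\cdot)$ is at most $\sqrt{2(g(\theta)-f(\theta,\alpha))/\mu}$ \cite{KNS}.
Moreover $\nabla g(\theta)=\nabla_\theta f(\theta,\alpha^*)$ for every maximizer
$\alpha^*$, and $\nabla g$ is $2\kappa\ell$-Lipschitz \cite{SRL,NSHLR,YKH}.

The guarantee in \cite{SRL} has two parts: $O(\kappa S)$ gradients in $\theta$ and
$\widetilde O(\kappa^2S)$ gradients in $\alpha$. The two are then added, on the premise
that they cost the same. We keep them apart and ask which pairs of counts can be
reached by any local method.

\begin{definition}[Achievable Budget]\label{def:budget}
A \emph{$\theta$-call} at $(\theta,\alpha)$ returns the value and all existing
derivatives of $f(\cdot,\alpha)$ at $\theta$. An \emph{$\alpha$-call} does the same for
$f(\theta,\cdot)$ at $\alpha$. Given $\ell,\mu,\Delta,\varepsilon$, the budget
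$(N_\theta,N_\alpha)$ is \emph{achievable} if some randomized algorithm, making at most
$N_\theta$ and $N_\alpha$ calls of the two kinds, returns an $\varepsilon$--stationary
pair with probability at least $1/2$ on every game that satisfies Assumption~\ref{as}.
The query points are unrestricted.
\end{definition}

\section{A Lower Bound for Randomized Methods}\label{sec:lower}

Games that do not depend on $\alpha$ give $N_\theta=\Omega(S)$ \cite{SRL,CDHS}. Pan and
Li \cite{PL} recently proved that a deterministic first order method needs
$\Omega(\kappa S)$ joint gradients to reach $\|\nabla g(\theta)\|\le\varepsilon$. This
matches the smoothed descent ascent method of \cite{YOLH}. Their theorem does not apply
to Definition~\ref{def:stat}: for large $\kappa$, the starting point of their instance
is already $\varepsilon$--stationary. For strongly concave games the joint complexity
of making $\nabla g$ small is $\widetilde\Theta(\sqrt\kappa S)$, also for randomized
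methods \cite{LJJ,Wu}. Our main result is the following.

\begin{theorem}\label{thm:lower}
There are numerical constants $c,C>0$ such that, whenever $\kappa\ge C$ and $S\ge C$,
every achievable budget satisfies
\begin{equation}\label{eq:region}
N_\theta\ge c\sqrt\kappa\,S,\qquad N_\alpha\ge c\,\kappa S,\qquad
N_\theta N_\alpha\ge c\,\kappa^2S^2 .
\end{equation}
This remains true if $f$ is promised to be $C^\infty$, and if the algorithm only has to
return a $\theta$ for which \emph{some} $\alpha$ makes $(\theta,\alpha)$
$\varepsilon$--stationary. If each call returns all derivatives of $f$, including the
mixed ones, then $c\kappa S$ calls are still necessary.
\end{theorem}

The weakened task includes that of finding $\|\nabla g(\theta)\|\le\varepsilon$, so
Theorem~\ref{thm:lower} contains the lower bound of \cite{PL}.

The hard game is a row of about $mS$ links that must be crossed in order. After
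maximization over $\alpha$, the main term of a link behaves like
$\kappa\max_{j\le n}(s-x_j)_+^2$, where $nm^2\approx\kappa$. One of the $n$ pieces
accounts for a constant fraction of this value. The others can therefore be masked, while
an uninformative chain of length about $\kappa$ supplies the gradient that the PL
condition demands. An algorithm must either uncover the pieces one by one, with $n$
$\theta$-calls, or exhaust the chain, with about $\kappa$ $\alpha$-calls.

Randomized methods raise a further difficulty. To defeat them, the game must be exactly
insensitive to small components along hidden directions. Yet the PL inequality must
hold at every scale, however small or large. We reconcile the two by writing $f$ as a
maximum over a nonnegative orthant, with a linear penalty proportional to the norm of
the query. Hidden coordinates of the maximizer are then exactly zero.

Several ingredients are borrowed. Maxima of hidden linear pieces go back to \cite{NY}.
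PL chains of length $\kappa$ are due to \cite{YFL}, and their rescaling by a perspective
transformation to \cite{PL}. Hiding a chain in a random frame is the technique of
\cite{WS,CDHS}; one frame per player is used in \cite{Wu}.

\section{Finding Approximate Stationary Points with Optimal Budgets}

Dividing $f$ by $\ell$, we assume in this section that $\ell=1$. Fix an integer
$K\in[1,\kappa]$. As in \cite{SRL}, it is the number of ascent steps per descent step.
Put
\[
\eta=\frac1{32K},\qquad \omega=\sqrt\eta,\qquad \nu=\frac{K}{8\kappa},\qquad
T=1+\Big\lceil\frac{20}{\nu\omega}\Big\rceil=O\Big(\frac{\kappa}{\sqrt K}\Big).
\]
For a center $c$, let $F_c(\theta,\alpha)=f(\theta,\alpha)+\|\theta-c\|^2$ and
$G_c(\theta)=g(\theta)+\|\theta-c\|^2$. Both are $1$-strongly convex in $\theta$. We
measure progress by
\[
\cE_c(\theta,\alpha)=\big(G_c(\theta)-\min G_c\big)+\big(g(\theta)-f(\theta,\alpha)\big)
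+\eta\|\nabla_\theta F_c(\theta,\alpha)\|^2 .
\]
Algorithm~\ref{alg:phase} combines the slowly moving anchor of \cite{YOLH} with
Nesterov's coupling of two sequences \cite{Nes}. Algorithm~\ref{alg:outer} places it in
a proximal point loop, as in \cite{LJJ}.

\begin{algorithm}[h]
\caption{One Phase of Accelerated Multi-step Descent Ascent}\label{alg:phase}
\begin{algorithmic}
\State INPUT: $c,\theta_0,\alpha_0$. Write $F_t=F_c(\theta_t,\alpha_t)$ and
$d_t=\nabla_\theta F_c(\theta_t,\alpha_t)$ (one $\theta$-call).
\State Set $\bar\theta_0=z_0=\theta_0$
\For{$t=0,\dots,T-1$}
\State Set $\bar\theta_{t+1}=(1-\nu)\bar\theta_t+\nu\theta_t$ and $z_{t+1}=z_t-\nu\omega d_t$
\State Set $\theta_{t+1}=(1-\omega)\bar\theta_{t+1}+\omega z_{t+1}-\eta d_t$
\State Obtain $\alpha_{t+1}$ from $\alpha_t$ by $K$ steps
$\alpha\gets\alpha+\nabla_\alpha f(\theta_{t+1},\alpha)$
\State Set $R_{t+1}=F_{t+1}-F_t-\ip{d_t}{\theta_{t+1}-\theta_t}$
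\EndFor
\State Return the pair $(\theta_t,\alpha_t)$, $1\le t<T$, that minimizes
$F_t+2\kappa R_t/K+\eta\|d_t\|^2$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Outer Loop}\label{alg:outer}
\begin{algorithmic}
\State Set $b=\varepsilon^2/128$, $E=3\kappa\Delta$, $c=\theta=0$, $\alpha=0$
\Loop
\State Update $(\theta,\alpha)$ by $\max\{0,\lceil\log_2(E/b)\rceil\}$ phases with center $c$
\State If $\|\theta-c\|^2\le2b$, leave the loop. Otherwise set $E=6\|\theta-c\|^2$, then $c=\theta$
\EndLoop
\State Update $(\theta,\alpha)$ by $\lceil2\log_2\kappa\rceil$ more phases with center $c$, and return it
\end{algorithmic}
\end{algorithm}

For $K\ll\kappa$, the ascent steps remove only a small part of the inner error. The
analysis charges the remaining error to the quantities $R_t$, whose sum is bounded
independently of $T$. This is why no logarithm appears in the next lemma.

\begin{lemma}\label{lem:phase}
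The output of Algorithm~\ref{alg:phase} satisfies
$\cE_c(\theta,\alpha)\le\frac12\cE_c(\theta_0,\alpha_0)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:outer} returns an $\varepsilon$--stationary pair that also satisfies
$\|\nabla g(\theta)\|\le\varepsilon$. It uses only values and first derivatives, with
\[
N_\theta=O\Big(\frac{\kappa}{\sqrt K}\,(S+\log2\kappa)\Big),\qquad
N_\alpha=O\Big(\kappa\sqrt K\,(S+\log2\kappa)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa\ge C$ and $S\ge C\log\kappa$. Up to numerical constants, \eqref{eq:region}
is exactly the set of achievable budgets. If a $\theta$-call costs $w>0$ and an
$\alpha$-call costs $1$, the cheapest achievable budget costs
$\Theta\big((w\sqrt\kappa+\sqrt w\,\kappa+\kappa)S\big)$.
\end{corollary}

To meet a given budget, take $K$ of order $\min\{\kappa,(N_\alpha/\kappa S)^2\}$. To
minimize cost, take the admissible $K$ closest to $w$. For $1\le w\le\kappa$ this spends
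equal effort on the two players.

\begin{remark}
In convex problems, sliding methods give each oracle its own complexity within a single
run \cite{Lan,Ngu}. By Corollary~\ref{cor}, this is impossible in PL-games, even with
randomization. The optimal count $N_\theta\approx\sqrt\kappa S$ forces
$N_\alpha\gtrsim\kappa^{3/2}S$, and the optimal count $N_\alpha\approx\kappa S$ forces
$N_\theta\gtrsim\kappa S$.
\end{remark}

\begin{remark}
The hard games have very large dimension, which we do not keep polynomial in $\kappa$.
Their third derivatives are not uniformly bounded. Theorem~\ref{thm:lower} makes no
claim about fixed dimension or about games with a prescribed Hessian Lipschitz constant.
\end{remark}

\appendix
\section{Proofs}

We first construct the hard game and establish its properties. The notation of
Section~\ref{app:upper} is independent of the rest of the appendix.

\subsection{The Hard Game}

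Fix integers $n,m,B\ge1$. The letters $c,C$ denote positive numerical constants, and
$C'$ denotes constants that depend only on $n,m,B$. We use three large numerical
integers $A,D,\lambda$, chosen in this order. We then choose three small parameters
$\zeta,\sigma,\iota\in(0,1)$, in this order, each small enough in terms of $n,m,B$ and
its predecessors. Put $M=24Dnm^2$.

\paragraph{Masks.}
Let $\beta:\R\to[0,1]$ be smooth and nonincreasing, with $\beta=1$ on $(-\infty,1/4]$ and
$\beta=0$ on $[1/2,\infty)$. For $a\ge0$, $e>0$ and real $\tau,b,b'$, let
\[
\Psi(\tau,a,b,b',e)=\tau a\,\beta(a/\tau)\,\beta(b/\tau)\,\beta(b'/\tau)\,
\big(1-\beta(\tau/e)\big)\quad\text{if }\tau>0,
\]
and $\Psi=0$ if $\tau\le0$. We call $\tau$ the \emph{scale} and $b,b'$ the \emph{keys}.
The mask is \emph{active} if $\tau>e/4$ and $b,b'<\tau/2$. The following properties are
immediate, with constants that depend only on $\beta$.
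\begin{itemize}
\item[(M1)] $\Psi$ is smooth and positively homogeneous of degree two, and
$0\le\Psi\le\tau_+^2$. Its first derivatives are bounded by $C\tau_+$ and its second
derivatives by $C$. An inactive mask has zero value and zero gradient.
\item[(M2)] $\Psi$ is nonincreasing in each key, and its derivative in a key vanishes
when that key is $0$. It is nondecreasing in $\tau$ when $b,b'\ge0$.
\item[(M3)] At $a=0$ we have $\partial_a\Psi\ge0$. If also $\tau\ge e/2$ and
$b,b'\le\tau/4$, then $\partial_a\Psi=\tau$.
\end{itemize}

\paragraph{Links.}
A link has minimizing variables $s,x_1,\dots,x_n\in\R$, maximizing variables
$(w,v,u)\in\R_+^n\times\R_+^{M+n}\times\R_+^n$, and a parameter $\delta>0$. If $a$ is the
$l$-th coordinate of the vector $(w,v,u)$, put $\delta_a=A^l\delta$ and
$\Psi_a(\tau;b,b')=\Psi(\tau,a,b,b',\delta_a)$. Thus an active mask $\Psi_a$ of scale
$\tau$ satisfies
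\begin{equation}\label{eq:order}
\delta_{a'}\le4\tau/A\quad\text{for every coordinate $a'$ preceding $a$.}
\end{equation}
The \emph{chain} of scale $\tau$ on $v$ (and likewise on $w$) is
\[
\Ch(\tau;v)=\sum_{k\ge1}\Big[\tfrac18v_k^2+\tfrac12(\tau-v_k)_+^2\Big]
+\sum_{k\ge2}\Psi_{v_k}(\tau;v_{k-1},0).
\]
It is nondecreasing in its scale. With $\tau=s-\delta$ and $\rho=\frac1M\sum_ju_j$, the
link is
\begin{align*}
H={}&\sum_{j=1}^nu_j(\tau-x_j)-\frac{\|u\|^2}{2M}-\frac M2\rho^2-\frac{Dn}2\tau_+^2
-\Ch(\tau;w)-\Ch(\rho;v)\\
&-\Psi_{u_1}(\tau;w_n,0)-\sum_{j=2}^n\Psi_{u_j}(\tau;x_{j-1},Av_{M+j})-\sum_a\delta_a\,a ,
\end{align*}
where the last sum runs over the coordinates of $(w,v,u)$.

\paragraph{The game.}
There are $B$ blocks. Block $k$ has nodes $s_{k,0},\dots,s_{k,m}$ and $m$ links. Its
$i$-th link has $s=s_{k,i-1}$ and $x_n=s_{k,i}$, and its own copies of
$x_1,\dots,x_{n-1},w,v,u$. Give weight $nm$ to $s_{k,0}$ and $s_{k,m}$, weight $n$ to the
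other nodes, and weight $1$ to $x_1,\dots,x_{n-1}$. The vector $\mathbf x$ lists the
minimizing variables, each multiplied by the square root of its weight. The vector $y$
lists the maximizing variables. With $h(z)=\int_0^z\min\{\xi_+,1\}\,d\xi$ and
$s_{0,m}:=1$, let
\[
P(\mathbf x,y,\delta)=\sum_{\text{links}}H+nm\sum_{k=1}^B\Big[3D(s_{k,m}-\delta)_+^2
-h(s_{k,0}+24Ds_{k-1,m}-\delta)+h(-s_{k,0}-\delta)\Big].
\]
Let $U,V$ be matrices with $d$ rows and orthonormal columns, indexed by the coordinates
of $\mathbf x$ and of $y$. For $\theta,\alpha\in\R^d$ put
$r=(1+\|\theta\|^2+\|\alpha\|^2+\|y\|^2)^{1/2}$, $\delta=\sigma r$, and
\[
J(\theta,\alpha,y)=P(U^\top\theta,y,\sigma r)+\frac\zeta2\|\theta\|^2
-\frac\lambda2\|Vy-\alpha\|^2,\qquad f(\theta,\alpha)=\max_{y\ge0}J(\theta,\alpha,y).
\]
Let $P_0,J_0,f_0$ be the same functions with all masks deleted. Then $W:=J_0-J\ge0$.

\paragraph{Smoothness.}
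For fixed $\delta$, the gradient of $P$ in $(\mathbf x,y)$ is $C$-Lipschitz. Indeed, by
(M1), the second derivative of a link along a direction, marked by dots, is at most
\[
C\big(n\dot s^2+M\dot\rho^2+\|\dot x\|^2+\|\dot w\|^2+\|\dot v\|^2+\|\dot u\|^2\big)
\]
in absolute value, and $M\dot\rho^2\le\|\dot u\|^2$. The weights absorb the factors $n$
and $nm$. Jointly in $(\mathbf x,y,\delta)$, the gradient of $P$ is $C'$-Lipschitz, and
$|\partial_\delta P|\le C'r$. Since $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1/r$, the
substitution $\delta=\sigma r$ has only two effects:
\begin{equation}\label{eq:pert}
\begin{gathered}
\text{second derivatives change by at most $C'\sigma$;}\\
\text{the gradient gains the term $t\cdot(\theta,\alpha,y)$, where
$t=\sigma\,\partial_\delta P/r$ and $|t|\le C'\sigma$.}
\end{gathered}
\end{equation}
The same holds for $P_0$. For large $\lambda$, both $J$ and $J_0$ are therefore
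$1$-strongly concave in $y$. Their maximizers are $C$-Lipschitz in $(\theta,\alpha)$. By
Danskin's theorem, $\nabla f=\nabla_{\theta,\alpha}J$ at the maximizer, and
$\nabla f,\nabla f_0$ are $C$-Lipschitz.

Consider the quadratic form
\[
Q(\alpha,y)=\sum_{\text{links}}\Big(\frac{\|u\|^2}M+M\rho^2+\|v\|^2+\|w\|^2\Big)
+\|Vy-\alpha\|^2\ \ge\ \frac{\|\alpha\|^2+\|y\|^2}{3M}.
\]
With $\delta$ frozen, $J_0+Q/8$ is concave in $(\alpha,y)$. By \eqref{eq:pert},
\begin{equation}\label{eq:conc}
J_0+Q/16\ \text{ is concave in }(\alpha,y).
\end{equation}

In the next three lemmas, $y$ is the maximizer of $J(\theta,\alpha,\cdot)$ unless stated
otherwise. We have $\nabla_\alpha f=\lambda(Vy-\alpha)+t\alpha$ and
$\nabla_yJ=\nabla_yP+ty-\lambda(y-V^\top\alpha)$. Eliminating $V^\top\alpha$, the
optimality conditions become
\begin{equation}\label{eq:kkt}
\partial_aP+t'a\le q_a\quad\text{for every coordinate $a$ of $y$, with equality if }a>0.
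\end{equation}
Here $t'=t+\frac{\lambda t}{\lambda-t}$ and
$q=\frac\lambda{\lambda-t}V^\top\nabla_\alpha f$, so $|t'|\le1/(4M)$ and
$\|q\|\le2\|\nabla_\alpha f\|$. For a given link, let $\gamma$ be the Euclidean norm of
its part of $q$.

\begin{lemma}[PL Condition]\label{lem:PL}
Every active mask of a link has scale at most $C\gamma$. Moreover
$g=\max_\alpha f=\max_\alpha f_0$, and $g-f\le CM\|\nabla_\alpha f\|^2$.
\end{lemma}

\begin{proof}
Consider a chain of scale $\tau'$ with a coordinate $a<\tau'/2$, and let $a'$ be its
first such coordinate. The mask of $a'$ is absent or inactive. By (M2), the other masks
contribute nonnegatively to $\partial_{a'}P$. Hence
$\partial_{a'}P\ge(\tau'-a')-a'/4-\delta_{a'}\ge3\tau'/8-\delta_a$. Now \eqref{eq:kkt}
gives the implication
\begin{equation}\label{eq:chain}
a<\tau'/2\quad\Longrightarrow\quad\tau'\le4(\gamma+\delta_a).
\end{equation}
Suppose that a chain mask, or the mask of $u_1$, is active. Apply \eqref{eq:chain} to its
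first key and use \eqref{eq:order}. For $A\ge32$, its scale is at most $8\gamma$.

Suppose next that $\Psi_{u_j}$ is active for some $j\ge2$. Then $v_{M+j}<\tau/(2A)$, so
\eqref{eq:chain} and \eqref{eq:order} give
\begin{equation}\label{eq:rho}
\rho\le2v_{M+j}+4(\gamma+\delta_{v_{M+j}})\le17\tau/A+4\gamma .
\end{equation}
Let $i$ be the least index with $x_i<\tau/2$; note that $i<j$. If $\Psi_{u_i}$ is active,
then $i=1$, and $\tau\le8\gamma$ as above. Otherwise, since $u_i\le M\rho$ and
$\partial_\rho\Ch(\rho;v)\le CM\rho$, condition \eqref{eq:kkt} at $u_i$ gives
\[
\tau/2\le C_1\rho+4\tau/A+\gamma ,
\]
where $C_1$ depends only on $\beta$. For large $A$, this and \eqref{eq:rho} imply
$\tau\le C\gamma$. In both cases \eqref{eq:rho} also gives $\rho\le C\gamma$. This proves
the first claim, and it follows that $W\le CM\|q\|^2$.

Let $(\alpha^*,y^*)$ maximize $J_0(\theta,\cdot,\cdot)$, with value $g_0$. Put
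$(\dot\alpha,\dot y)=(\alpha^*-\alpha,y^*-y)$ and $\dot Q=Q(\dot\alpha,\dot y)$. We bound
the derivative of $W$ in this direction, first with $\delta$ frozen. The chain masks and
the mask of $u_1$ in a link contribute at most
\[
C\gamma\big(\|\dot w\|_1+\|\dot v\|_1+M|\dot\rho|+|\dot u_1|\big).
\]
The remaining masks contribute at most $C\gamma(\|\dot v\|_1+\|\dot u\|_1)$, and only if
one of them is active. In that case $u,u^*\ge0$ gives
\[
\|\dot u\|_1\le M(\rho^*+\rho)\le M|\dot\rho|+CM\gamma .
\]
The variation of $\delta$ contributes at most
$C'\sigma\|q\|\,\|(\dot\alpha,\dot y)\|$ in total. By Cauchy--Schwarz, the derivative of
$W$ is at most $C\|q\|(M\dot Q)^{1/2}+CM\|q\|^2$. By optimality of $y$, the derivative of
$J$ is at most $\ip{\nabla_\alpha f}{\dot\alpha}\le\|\nabla_\alpha f\|(3M\dot Q)^{1/2}$.
Since $J_0=J+W$, \eqref{eq:conc} yields
\[
g_0-J_0\le C\|\nabla_\alpha f\|(M\dot Q)^{1/2}+CM\|\nabla_\alpha f\|^2-\dot Q/16
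\le CM\|\nabla_\alpha f\|^2 .
\]
Thus $0\le g_0-f\le CM\|\nabla_\alpha f\|^2$. Finally, $f\le f_0\to-\infty$ as
$\|\alpha\|\to\infty$. So $f(\theta,\cdot)$ attains its maximum at a critical point, where
$f=g_0$.
\end{proof}

\begin{lemma}[Initial Gaps]\label{lem:gap}
We have $g(0)\le0$, $f(0,0)\ge-Cnm$, and
$g(\theta)\ge\frac\zeta4\|\theta\|^2-CnmB$ for all $\theta$.
\end{lemma}

\begin{proof}
At $\theta=0$ every term of $J$ is nonpositive, and $J(0,0,0)\ge-24Dnm$. For the last
claim, choose $y$ as follows: in each link $u_n=\frac M4(s-x_n)_+$, and all other
coordinates are zero. At $\delta=0$, an unmasked link is then at least
$\frac M8(s-x_n)_+^2-Dns_+^2$. Let $Z_k=\sum_i(s_{k,i-1}-s_{k,i})_+$ and
$z_k=(s_{k,m})_+$. Every node of block $k$ is at most $Z_k+z_k$. By Cauchy--Schwarz and
$0\le h(z)\le z_+$,
\[
\frac{P_0(\mathbf x,y,0)}{nm}\ge\sum_{k=1}^B\Big[3DZ_k^2+3Dz_k^2-D(Z_k+z_k)^2
-(Z_k+z_k)-24Dz_{k-1}\Big]\ge-CB .
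\]
Take $\alpha=Vy$. Restoring $\delta=\sigma r$ changes $P_0$ by at most
$C'\sigma(1+\|\theta\|^2)$. Since $g\ge J_0$ by Lemma~\ref{lem:PL}, the claim follows for
small $\sigma$.
\end{proof}

\begin{lemma}[Stationary Pairs]\label{lem:stat}
If $(\theta,\alpha)$ is $\sqrt{nm}/10$--stationary for $f$, then
$s_{B,m}>\sigma\|\theta\|$.
\end{lemma}

\begin{proof}
We first show that $\delta\le1/2$. By Lemma~\ref{lem:PL},
$J_0(\theta,\alpha,y)\ge f\ge g-C'\ge J_0(\theta,0,0)-C'$. With \eqref{eq:conc}, this gives
$r\le C'(1+\|\theta\|)$. Apart from the Lipschitz terms containing $h$, the function $P$
is homogeneous of degree two in $(\mathbf x,y,\delta)$. Also
$\ip{\nabla r}{(\theta,\alpha,y)}=r-1/r$. Euler's identity therefore gives
\[
\big|\ip{\nabla J}{(\theta,\alpha,y)}-2J\big|\le C'r .
\]
Since $\ip{\nabla_yJ}{y}=0$, stationarity implies $f\le C'r$, and so
$g\le C'(1+\|\theta\|)$. Lemma~\ref{lem:gap} now gives $r\le C'/\zeta$. Hence
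$\delta\le1/2$ for small $\sigma$.

We prove by induction on $k\ge1$ that $e_k:=(s_{k,m}-\delta)_+\ge1/(12D)$. The case
$k=B$ implies the lemma. Increase at unit rate every node of block $k$, and also every
$x_j$, $j<n$, of this block for which $u_j>0$. The corresponding direction in $\theta$ has
squared norm at most $4nm$. The derivative of $J$ along it is therefore at least
$-nm/5$. We bound this derivative from above, term by term.

The products $u_j(\tau-x_j)$ do not change. By (M1), the masks and the $w$-chain of a
link contribute at most $Cn\tau_+$, with $C$ depending only on $\beta$. For large $D$,
each link thus contributes at most $-n\tau_+$.

The arguments of the two $h$-terms of block $k$ add up to $24Ds_{k-1,m}-2\delta$. This is
at least $1$, by induction or because $s_{0,m}=1$. The two values of $h'$ therefore add
up to at least $1$. The $h$-terms of block $k+1$ contribute nonpositively. So the second
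sum in $P$ contributes at most $nm(6De_k-1)$.

There remains the radial term $(\zeta+t)\theta$, where $0\le\zeta+t\le2\zeta$. If
$u_j>0$, equality in \eqref{eq:kkt} and Lemma~\ref{lem:PL} give
$x_j\le\tau+C\gamma\le\tau_++C'$. The radial term thus contributes at most
$C'\zeta(1+e_k+\sum\tau_+)$, the sum being over the links of the block. Choose $\zeta$ so
that $C'\zeta\le1/4$. Altogether $-\frac15\le(6D+\frac14)e_k-\frac34$, which gives
$e_k\ge1/(12D)$.
\end{proof}

\paragraph{What a call reveals.}
Order the links by block, and by position within a block. At any time one link is
\emph{current}, beginning with the first. The columns of $U$ and $V$ belonging to earlier
links, and the column of the node $s$ of the current link, are \emph{revealed}. The time
spent on a link has two periods. The first ends after $n$ $\alpha$-calls. Let $p$ and $p'$
count the $\alpha$-calls and $\theta$-calls made so far in the present period. We define
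a set $X$ of coordinates of $\mathbf x$ and a set $Y$ of coordinates of $y$. They contain
the coordinates just named, and the following ones from the current link:
\begin{center}
\begin{tabular}{lll}
 & in $X$ & in $Y$\\\hline
first period & none & $w_1,\dots,w_{p+1}$\\
second period, $p<M$ & $x_1,\dots,x_{p'+1}$ & $w$;\ \ $v_1,\dots,v_{p+1}$;\ \ $u_1,\dots,u_{p'+1}$\\
second period, $p\ge M$ & all & all
\end{tabular}
\end{center}
A $\theta$-call reveals the columns of $U$ in $X$. An $\alpha$-call reveals the columns
of $V$ in $Y$. The link is \emph{passed}, and the next becomes current, when the column
of $x_n$ is revealed. Columns not yet revealed are \emph{hidden}.

Passing a link takes at least $n$ $\alpha$-calls and at least one $\theta$-call. It also
takes either $n$ $\theta$-calls or $M$ $\alpha$-calls. Passing all $mB$ links therefore
requires
\begin{equation}\label{eq:three}
N_\theta\ge mB,\qquad N_\alpha\ge nmB,\qquad \frac{N_\theta}n+\frac{N_\alpha}M\ge mB .
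\end{equation}
Define $f^{X,Y}$ like $f$, but with the columns of $U$ outside $X$ replaced by zero and
with $y$ supported on $Y$.

\begin{lemma}[Locality]\label{lem:local}
There is a numerical $c_0>0$ such that $f(\theta,\alpha)=f^{X,Y}(\theta,\alpha)$ whenever
all hidden coordinates of $U^\top\theta$ and $V^\top\alpha$ are at most
$c_0\sigma(1+\|\theta\|^2+\|\alpha\|^2)^{1/2}$ in absolute value.
\end{lemma}

\begin{proof}
Take $c_0=\min\{1/(8\lambda),1/(25D)\}$. For every $y$, the hidden variables are at most
$c_0\delta$ in absolute value. In particular $\tau<0$ in all later links. Let $y$ maximize
$J$ among nonnegative vectors supported on $Y$. By concavity in $y$, it is the
unrestricted maximizer if $\partial_aJ\le0$ for all $a\notin Y$.

First let $a$ be the coordinate $w_{p+1}$ or $v_{p+1}$ in the first or second row of the
table. Its column is hidden. Let $\tau'$ be the scale of its chain. If $a>0$, then
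\[
0=\partial_aJ\le C\tau'_+-\delta_a+\lambda c_0\delta-(\lambda-1)a .
\]
Hence $a\le\tau'_+/4$ for large $\lambda$.

Now let $a\notin Y$, so that $a=0$ and its column is hidden. Let $\tau'=\rho$ if $a$
belongs to $v$, and $\tau'=\tau$ otherwise. Masks having $a$ as a key contribute nothing
to $\partial_aJ$, by (M2). If $a=u_j$, then $x_j$ is hidden, and the terms depending on
$\rho$ contribute nonpositively. Hence
\[
\partial_aJ\le\tau'_+-\partial_a\Psi_a+(1+\lambda)c_0\delta-\delta_a
\le\tau'_+-\partial_a\Psi_a-\delta_a/2 ,
\]
where $\Psi_a=0$ if $a$ has no mask. By (M3), this is nonpositive when
$\tau'\le\delta_a/2$. That case covers all later links, where $\tau<0$ and $\rho=0$. It
also covers the $v$-chain during the first period, where $\rho=0$. In every remaining
case $a$ has a mask. Each of its keys is zero, or a hidden $x_j$, or the coordinate
bounded in the previous paragraph. All of these are at most $\tau'/4$. So
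$\partial_a\Psi_a=\tau'$ by (M3), and again $\partial_aJ\le0$.

Finally, let $y\ge0$ be any vector supported on $Y$. The current link involves $x_j$ only
through terms with a factor $u_j$ or $u_{j+1}$, so it does not involve variables outside
$X$. The later links vanish, as do all terms of the second sum in $P$ that contain a
hidden node. This remains true when the variables outside $X$ are set to zero.
\end{proof}

Let $\tilde f,\tilde f_0,\tilde f^{X,Y}$ be the convolutions of $f,f_0,f^{X,Y}$ with a
smooth radial probability density supported in the ball of radius $\iota$ in $\R^{2d}$.
Then $\tilde f$ is $C^\infty$ and its gradient is $C$-Lipschitz. For $f$ and $f_0$,
convolution changes values by at most $C\iota^2$ and gradients by at most $C\iota$.

\begin{lemma}[Smoothing]\label{lem:smooth}
The maximum of $\tilde f(\theta,\cdot)$ is attained, and
$\max_\alpha\tilde f-\tilde f\le CM\|\nabla_\alpha\tilde f\|^2$.
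\end{lemma}

\begin{proof}
We have $\tilde f\le\tilde f_0$, and $\tilde f_0$ is $(c/M)$-strongly concave in $\alpha$
by \eqref{eq:conc}. This gives attainment. An active mask has scale at least $\sigma/4$.
By Lemma~\ref{lem:PL}, there is thus a numerical $c_1$ such that no mask is active at the
maximizer $y$ when $\|\nabla_\alpha f\|\le2c_1\sigma$. At such points $y$ also maximizes
$J_0$, so $f=f_0$. Consequently $\tilde f=\tilde f_0$ near any point with
$\|\nabla_\alpha f\|\le c_1\sigma$, and there the claim follows from strong concavity.
Where $\|\nabla_\alpha f\|>c_1\sigma$, it follows from Lemma~\ref{lem:PL}, because
$\iota$ is small compared with $\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:hide}
Suppose that the budget of a randomized algorithm violates \eqref{eq:three}. For large
$d$ there are $U,V$ such that, when run on $\tilde f$, the algorithm outputs a $\theta$
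with $s_{B,m}\le\iota\|\theta\|$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Draw $U$ and $V$ independently and uniformly, and fix the algorithm's random seed.
Consider a simulated run in which every call is answered from $\tilde f^{X,Y}$. Its
transcript records the queries, the vectors $U^\top\theta,V^\top\alpha$ of each query, and
the revealed columns. Because the smoothing kernel is radial, the function
$\tilde f^{X,Y}(\cdot,\alpha)$ is determined by $V^\top\alpha$, $\|\alpha\|$ and the columns
of $U$ in $X$. The symmetric statement holds for $\tilde f^{X,Y}(\theta,\cdot)$. So the
transcript determines every answer, and hence the next query.

Let $E$ be the span of the past query points $\theta$ and the revealed columns of $U$. Let
$\Pi$ be the orthogonal projection onto $E$, and put
$\Phi=\sum_{j\text{ hidden}}\|\Pi U_j\|^2$.Revealing a column $U_l$ does not increase $\Phi$ as long as $\Phi<1$. Indeed, put
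$a=\|\Pi U_l\|^2$. The sum loses the term $a$, and $E$ gains the unit vector
$(U_l-\Pi U_l)/\sqrt{1-a}$. Each remaining term grows by
$\ip{\Pi U_j}{\Pi U_l}^2/(1-a)$, and these increments total at most
$(\Phi-a)a/(1-a)\le a$.

The transcript is unchanged if $U$ is replaced by $OU$, where $O$ is orthogonal and fixes
$E$ pointwise. The conditional law of $U$ is thus invariant under such $O$. A new query
adds to $E$ at most one unit vector of $E^\perp$, determined by the transcript. It
therefore increases $\Phi$ by at most $d_0/(d-\dim E)$ in conditional expectation, where
$d_0$ is the number of columns. We treat the output as one more query, so that
$\dim E\le d_0+N_\theta+N_\alpha+1$. The same reasoning applies to $V$. By Markov's
inequality, for large $d$, with probability at least $3/4$ both sums stay below $\iota^2$
throughout the run.

On this event, the hidden coordinates of each query are at most $\iota\|\theta\|$ or
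$\iota\|\alpha\|$. Lemma~\ref{lem:local} then applies on the ball of radius $2\iota$ about
the query, so $\tilde f=\tilde f^{X,Y}$ near it. Hence the simulated run is the true run.
The last link is never passed, so $s_{B,m}$ is hidden at the output and
$s_{B,m}\le\iota\|\theta\|$. Averaging over the seed and then selecting $U,V$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0$ be a numerical Lipschitz constant of $\nabla\tilde f$. Use the game
\[
\frac{\ell L^2}{C_0}\,\tilde f(\theta/L,\alpha/L),\qquad
L=\frac{20C_0\varepsilon}{\ell\sqrt{nm}} .
\]
Its gradient is $\ell$-Lipschitz. By Lemma~\ref{lem:smooth}, it satisfies the PL
inequality with constant $\mu$ provided $nm^2\le\bar\kappa:=c\kappa$. By
Lemma~\ref{lem:gap}, both initial gaps are at most $CB\varepsilon^2/\ell$, which is at
most $\Delta$ for $B=\lfloor cS\rfloor$. The hypotheses ensure $\bar\kappa\ge1$ and
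$B\ge1$. An $\varepsilon$--stationary pair of this game, divided by $L$, is
$\sqrt{nm}/20$--stationary for $\tilde f$, and so $\sqrt{nm}/10$--stationary for $f$.
Lemmas~\ref{lem:stat} and~\ref{lem:hide} now show that a successful algorithm, even one
that returns only $\theta$, satisfies \eqref{eq:three} whenever $nm^2\le\bar\kappa$.

The choice $n=1$, $m=\lfloor\sqrt{\bar\kappa}\rfloor$ gives $N_\theta\ge c\sqrt\kappa S$.
The choice $m=1$, $n=\lfloor\bar\kappa\rfloor$ gives $N_\alpha\ge c\kappa S$. For
$1\le m\le\sqrt{\bar\kappa}$, take $n=\lfloor\bar\kappa/m^2\rfloor$ and multiply the last
inequality in \eqref{eq:three} by $nm$. This gives
\[
mN_\theta+N_\alpha/m\ge c\kappa S .
\]
If $1\le N_\alpha/N_\theta\le\bar\kappa$, the choice
$m=\lfloor\sqrt{N_\alpha/N_\theta}\rfloor$ yields
$3\sqrt{N_\theta N_\alpha}\ge c\kappa S$. Otherwise $N_\theta N_\alpha\ge N_\alpha^2$ or
$N_\theta N_\alpha\ge\bar\kappa N_\theta^2$, and the product bound follows from the first
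two bounds.

Finally, suppose that calls return all mixed derivatives. In the simulation, count each
as one call of each kind. This reveals the columns in both $X$ and $Y$, which determine
$\tilde f^{X,Y}$. The bound on $N_\alpha$ then applies to the number of calls.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Drop the subscript $c$. Subtracting a constant from $F$ does not affect the algorithm, so
assume $\min G=G(\theta^*)=0$. Put $d_{-1}=0$, $E_0=\cE(\theta_0,\alpha_0)$, and
\[
G_t=G(\theta_t),\qquad \Gamma_t=G_t-F_t,\qquad D_t=\tfrac\eta2\|d_t\|^2,\qquad
Z_t=\tfrac12\|z_t-\theta^*\|^2 .
\]
Define $W_0=G_0$ and $W_{t+1}=(1-\nu)W_t+\nu G_t$. By convexity,
$0\le G(\bar\theta_t)\le W_t$.

For $t\ge1$, write $R_t=a_t+b_t$, where $a_t=F_t-F(\theta_t,\alpha_{t-1})$ is the gain of
the ascent steps. Each such step gains at least half its squared length, so
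$\|\alpha_t-\alpha_{t-1}\|^2\le2Ka_t$. By the PL condition,
$\Gamma_t\le(1-1/\kappa)^K(\Gamma_t+a_t)$, so $\Gamma_t\le\kappa a_t/K$. Since
$F(\cdot,\alpha_{t-1})$ is convex and $3$-smooth,
$b_t\ge\frac16\|\nabla_\theta F(\theta_t,\alpha_{t-1})-d_{t-1}\|^2$. Hence
\[
\|d_t-d_{t-1}\|^2\le\big(\sqrt{2Ka_t}+\sqrt{6b_t}\big)^2\le8KR_t .
\]
Setting $R_0=4E_0$, we obtain for all $t\ge0$
\begin{equation}\label{eq:R}
\nu\Gamma_t\le R_t/8,\qquad \tfrac\eta2\|d_t-d_{t-1}\|^2\le R_t/8 .
\end{equation}

The affine function $F_t+\ip{d_t}{\cdot-\theta_t}$ lies below $G$. Evaluate it at
$\bar\theta_t$ and $\theta^*$, with weights $1-\omega$ and $\omega$. Using
$\theta_t=(1-\omega)\bar\theta_t+\omega z_t-\eta d_{t-1}$ and
$\eta\ip{d_t}{d_{t-1}}\ge D_t+D_{t-1}-R_t/8$, we get
\begin{equation}\label{eq:key}
F_t+D_t+D_{t-1}\le(1-\omega)W_t+\omega\ip{d_t}{z_t-\theta^*}+R_t/8 .
\end{equation}
Multiply by $\nu$ and substitute
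\[
\nu F_t=W_{t+1}-(1-\nu)W_t-\nu\Gamma_t,\qquad
\nu\omega\ip{d_t}{z_t-\theta^*}=Z_t-Z_{t+1}+\nu^2D_t .
\]
Sum over $0\le t<T$, using \eqref{eq:R}, $\nu\le1/8$ and $W_0+Z_0\le2E_0$. With
$\Sigma=\sum_{t=0}^TR_t$, this gives
\begin{equation}\label{eq:A}
W_T+Z_T+\nu\omega\sum_{t<T}W_t+\tfrac78\nu\sum_{t<T}D_t\le2E_0+\tfrac9{64}\Sigma .
\end{equation}

It remains to bound $\Sigma$. The updates give
\[
\theta_{t+1}-\theta_t=(1-\omega)\nu(\theta_t-\bar\theta_t)-\nu\eta d_t-\eta(d_t-d_{t-1}).
\]
Also $\nu\ip{d_t}{\bar\theta_t-\theta_t}\le\nu(W_t-F_t)=W_t-W_{t+1}+\nu\Gamma_t$. By
\eqref{eq:R},
\[
R_{t+1}\le F_{t+1}-F_t+(1-\omega)(W_t-W_{t+1})+2\nu D_t+D_t-D_{t-1}+R_t/4 .
\]
Sum over $t<T$. At the upper end, \eqref{eq:key} and
$\omega\ip{d_T}{z_T-\theta^*}\le D_T+Z_T$ give
$F_T+D_{T-1}-(1-\omega)W_T\le Z_T+R_T/8$. At the lower end,
$(1-\omega)W_0-F_0\le\Gamma_0$. Therefore, by \eqref{eq:A},
\[
\tfrac34\Sigma\le R_0+\Gamma_0+Z_T+2\nu\sum_{t<T}D_t
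\le5E_0+\tfrac{16}7\big(2E_0+\tfrac9{64}\Sigma\big).
\]
So $\Sigma\le23E_0$, and the right side of \eqref{eq:A} is at most $6E_0$.

We have $\nu\sum_{t<T}G_t=W_T-W_0+\nu\sum_{t<T}W_t\le6E_0/\omega$. Since $F_t\le G_t$ and
$\omega<1/5$,
\[
\nu\sum_{t=1}^{T-1}\Big(F_t+\frac{2\kappa}KR_t+\eta\|d_t\|^2\Big)
\le\Big(\frac6\omega+6+14\Big)E_0\le\frac{10E_0}\omega .
\]
By the choice of $T$, the smallest summand is at most $E_0/2$. Each summand is at least
$F_t+2\Gamma_t+\eta\|d_t\|^2=\cE(\theta_t,\alpha_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We claim that $\cE_c\le E$ at the start of each pass through the loop. By
Lemma~\ref{lem:phase}, this implies $\cE_c\le b$ at the test. Initially
$\|\nabla g(0)\|^2\le4\kappa\Delta$ and
$\|\nabla_\theta f(0,0)-\nabla g(0)\|^2\le2\kappa\Delta$. Hence
$\cE_0(0,0)\le2\Delta+12\eta\kappa\Delta\le3\kappa\Delta$.

Suppose that the center moves from $c$ to $\theta$, with $r^2=\|\theta-c\|^2>2b$. Let
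$\theta^*$ minimize $G_c$, and put $e=G_c(\theta)-G_c(\theta^*)$. For every $x$,
\begin{align*}
G_\theta(\theta)-G_\theta(x)&=G_c(\theta)-G_c(x)+2\ip{\theta-c}{x-\theta}\\
&\le e-\tfrac12\|x-\theta^*\|^2+2r\|x-\theta^*\|+2r\sqrt{2e}\ \le\ 2e+4r^2 .
\end{align*}
The gradient $\nabla_\theta F$ changes by a vector of norm $2r$. Therefore
$\cE_\theta(\theta,\alpha)\le2\cE_c(\theta,\alpha)+5r^2\le6r^2$, which proves the claim.

At such a move $g(\theta)+r^2\le g(c)+b$, so $g$ decreases by at least $r^2/2$. The values
$r^2$ thus sum to at most $2\Delta$. Each move is followed by at most $6r^2/b$ phases, for
a total of $O(S)$. The first pass and the last line add $O(\log(2+\kappa S)+\log2\kappa)$
phases. A phase uses $T+1$ $\theta$-calls and $KT$ $\alpha$-calls, which gives the stated
counts.

On leaving the loop, $\|\theta^*-c\|\le2\sqrt{2b}=\varepsilon/4$. Hence
$\|\nabla g(\theta^*)\|=2\|\theta^*-c\|\le\varepsilon/2$. The final phases give
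$\cE_c\le b/\kappa^2$. Then $\|\theta-\theta^*\|\le\varepsilon/(8\kappa)$, so
$\|\nabla g(\theta)\|\le3\varepsilon/4$. Moreover $\alpha$ lies within $\varepsilon/8$ of
a maximizer of $f(\theta,\cdot)$. It follows that
$\|\nabla_\theta f(\theta,\alpha)\|\le7\varepsilon/8$ and
$\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon/8$.
\end{proof}

\end{document}
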